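\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Poi}{Poisson}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\K}{\mathbf K}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\DP}{D_{\mathrm{PY}}}
\newcommand{\DG}{D_{\mathrm{G}}}
\newcommand{\Vb}{\overline V}

\title{\textbf{When Does a Double Power-law Leave the Chinese Restaurant?\\
Sharp Sample Sizes for Rejecting Pitman-Yor and Gibbs-type Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized completely random measures with a double power-law were proposed by
Ayed, Lee and Caron as an alternative to the Pitman-Yor process. Their ranked
frequencies decay like $k^{-1/\tau}$ up to a rank of order $\eta$, and with another
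exponent afterwards. We ask how many observations from such a model are needed
before no Pitman-Yor process can account for them. As $\eta\to\infty$, the answer is
of order $\eta^{2(1-\tau)/(\tau(2-\tau))}$ for $\tau<1$, $\eta^{1-1/\tau}$ for
$1<\tau<4$ and $\eta^{3/4}$ for $\tau>4$. At the Zipf exponent $\tau=1$, the value
found for natural language, it collapses to $(\log\eta)^3$. The thresholds are
unchanged if the Pitman-Yor family is enlarged to all mixtures of Gibbs-type priors.
We obtain the exact limiting minimax risk at and around $\tau=1$, and for all
$\tau\geq2$. Every threshold is attained by one test, which uses only the numbers of
values seen once, twice, three and four times. Its Gaussian calibration holds
uniformly over the whole Gibbs class.
\end{abstract}

\section{Introduction}

The Pitman-Yor (PY) process \citep{PY97} is the standard Bayesian model for
frequencies with a power-law. Together with the Dirichlet process and the normalized
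generalized gamma process, it belongs to the class of Gibbs-type priors
\citep{GP06,DB15}. Large text corpora, however, display two exponents. To capture
them, \citet{ALC19} introduced doubly regularly varying completely random measures
(CRMs). After normalization, the $k$th largest frequency is roughly proportional to
$k^{-1/\tau}$ for $k\ll\eta$ and to $k^{-1/\sigma}$ for $k\gg\eta$, where $\eta$ is
the mass parameter. On three of their four text datasets, all the credible intervals
for $\tau$ lie between $0.91$ and $1.18$.

Their theorem on the first regime, based on \citet{KM14}, lets the sample size $n$
tend to infinity before $\eta$. It leaves open whether, for a given $n$, a suitably
tuned Chinese restaurant process would produce the same data.

\paragraph{Sample sizes for rejection.} In this paper we determine the sample size
$n_*$ at which this stops being possible:
\begin{equation}\label{eq:nstar}
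n_*(\eta)=
\begin{cases}
\eta^{\frac{2(1-\tau)}{\tau(2-\tau)}} & 0<\tau<1,\\
(\log\eta)^3 & \tau=1,\\
\eta^{1-1/\tau} & 1<\tau<4,\\
\eta^{3/4}(\log\eta)^{-1/4} & \tau=4,\\
\eta^{3/4} & \tau>4.
\end{cases}
\end{equation}
If $n\ll n_*$, a single PY process reproduces the law of the whole partition in total
variation. If $n\gg n_*$, every Gibbs-type prior, with any hyperprior, can be rejected
with vanishing error. Zipf's exponent is thus the only one for which a
polylogarithmic sample is enough. With $\tau=1$ and $n\sim c(\log\eta)^3$, the
smallest possible sum of the two error probabilities tends to
\[
2\Phi\big(-\pi\sqrt{c/24}\big),
\]
where $\Phi$ is the standard normal distribution function. This limit does not depend
on $\sigma$ or on the shape of the transition between the two regimes.

\paragraph{Related work.} Gaussian limits for the numbers of blocks of given sizes are
known for the PY process with fixed parameters \citep{BF26,MS26} and with
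concentration proportional to $n$ \citep{BCDF26}. \citet{Kor25} develops inference for
mixtures over the concentration parameter with a fixed discount. \citet{FV22} and
\citet{ABF26} describe what a fitted PY process estimates under misspecification.
\citet{FN21} point out that a double Zipf law with a late change of slope looks like a
single one, and study the effect by simulation. These works do not give testing
thresholds. Nor do their limit theorems suffice here, since the closest PY process has
a discount tending to one when $\tau=1$, and a concentration much larger than $n$ when
$\tau>4$. Our Proposition~\ref{prop:normal} is uniform in the sample size, the
discount, the Gibbs weights and the hyperprior.

Several tools are borrowed. Checking a count model through ratios of successive
frequencies goes back to \citet{Ord67}; see also \citet{WB15}. The ratios we use are
those of \citet{Good53} and \citet{Rob56}. We calibrate them by the methods of
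\citet{Stein72} and \citet{Chen75}. Poissonization and moment matching are standard
ways of proving indistinguishability \citep{Val11}. The role of fourfold coincidences
for $\tau>4$ is analogous to that of triple coincidences in \citet{BC17}.

\section{Background on normalized CRMs and Gibbs partitions}

Let $\rho$ be a L\'evy density on $(0,\infty)$ with infinite integral, and let $W$ be a
CRM on a space $\Theta$, with diffuse base measure, whose weights form a Poisson
process of intensity $\eta\rho(w)dw$. Given $W$, draw $X_1,X_2,\ldots$ independently
from $W/W(\Theta)$. The ties among $X_1,\ldots,X_n$ define a partition $\Pi_n$ of
$[n]=\{1,\ldots,n\}$, with law $P_{n,\eta}$. Let $K_{n,j}$ be its number of blocks of
size $j$. We call $\K_n=(K_{n,j})_{j\geq1}$ its spectrum.

A \emph{Gibbs law} on partitions of $[n]$ gives to a partition with block sizes
$m_1,\ldots,m_k$ the probability
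\begin{equation}\label{eq:gibbs}
v_k\prod_{i=1}^k(1-\alpha)_{m_i-1},
\end{equation}
where $\alpha<1$, $v_1,\ldots,v_n\geq0$ and $(x)_m=x(x+1)\cdots(x+m-1)$. Let
$\mathcal G_n$ be the closed convex hull of all these laws. It contains the partition
law of every Gibbs-type prior, with any hyperprior on $\alpha$ and the weights. In
particular it contains the laws $Q_n^{\alpha,\theta}$ of the PY partitions, with
$0\leq\alpha<1$ and $\theta>-\alpha$.

We use two representations from \citet{PY97}. For $\alpha\in(0,1)$, the normalized
stable CRM, with L\'evy density proportional to $w^{-1-\alpha}$, is the PY process with
parameters $(\alpha,0)$. For $\theta>0$, the PY process is obtained (their
Proposition 21) by normalizing a random measure which, given $G$, is a CRM with L\'evy
density
\begin{equation}\label{eq:PY}
\frac{G\alpha}{\Gamma(1-\alpha)}w^{-1-\alpha}e^{-w},\qquad
G\sim\mathrm{Gamma}(\theta/\alpha,1).
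\end{equation}

\section{Distance to the Chinese restaurant}

\subsection{General definition}

Define
\[
\DP(n,\eta)=\inf_{\alpha,\theta}\tv(P_{n,\eta},Q_n^{\alpha,\theta}),\qquad
\DG(n,\eta)=\inf_{Q\in\mathcal G_n}\tv(P_{n,\eta},Q),
\]
so that $\DG\leq\DP$. By the minimax theorem, $1-\DG$ is the smallest sum of the
worst-case level and the type II error of a test of $\mathcal G_n$ against
$P_{n,\eta}$. Both distances are nondecreasing in $n$. Indeed, restriction to $[n-1]$
reduces total variation, preserves the PY family, and maps \eqref{eq:gibbs} to the
Gibbs law with weights $(n-1-\alpha k)v_k+v_{k+1}$.

For integers $1\leq j<\tau$ let $\mu_j=\int_0^\infty w^j\rho(w)dw$, and let
$\nu_j=\mu_{j+1}/\mu_j$ when $j+1<\tau$. We make two assumptions.
\begin{itemize}
\item[(A1)] For some $\tau>0$ and $C_0<\infty$, we have $\int_0^1w\rho(w)dw\leq C_0$ and
$|\rho(w)-w^{-1-\tau}|\leq C_0w^{-2-\tau}$ for $w\geq1$.
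\item[(A2)] If $\tau<1$, then $\beta:=\int_0^\infty(w^{-\tau}-w\rho(w))dw\neq0$. If
$\tau>3$, then $\nu_2>2\nu_1$. If $\tau>4$, then also $\nu_1-2\nu_2+\nu_3\neq0$.
\end{itemize}
The leading constant in (A1) has been absorbed into $\eta$. Condition (A2) is empty for
$1\leq\tau\leq3$. The total mass $W(\Theta)$ is of order
\[
\omega_\eta=\eta^{1/\tau}\ \ (\tau<1),\qquad \omega_\eta=\eta\log\eta\ \ (\tau=1),
\qquad\omega_\eta=\mu_1\eta\ \ (\tau>1),
\]
so $\omega_\eta$ is the sample size at which a given atom of rank $\eta$ is likely to
be drawn.

\subsection{Generalized BFRY and beta prime processes}

Up to a multiplicative constant, the two models fitted by \citet{ALC19} have L\'evy
densities
\[
\rho(w)=\frac{w^{-1-\tau}}{\Gamma(\tau-\sigma)}\int_0^wx^{\tau-\sigma-1}e^{-x}dx
\qquad\text{and}\qquad
\rho(w)=w^{-1-\tau}\Big(\frac{w}{1+w}\Big)^{\tau-\sigma},
\]
where $0\leq\sigma<1$ and $\tau>\sigma$. Both satisfy (A1), with $C_0$ locally bounded
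in $(\sigma,\tau)$. Both lie strictly below $w^{-1-\tau}$, so $\beta>0$ when $\tau<1$.
The value of $\Gamma(\tau-\sigma)\mu_j$ is $\Gamma(j-\sigma)/(\tau-j)$ for the first and
$\Gamma(j-\sigma)\Gamma(\tau-j)$ for the second. Hence, respectively,
\[
\nu_j=(j-\sigma)+\frac{j-\sigma}{\tau-1-j}\qquad\text{and}\qquad
\nu_j=\frac{j-\sigma}{\tau-1-j}.
\]
These expressions satisfy $\nu_2>2\nu_1$ and are strictly convex in $j$. So (A2) holds
for all parameter values of both models.

\subsection{Properties}

All limits are taken as $\eta\to\infty$, with $n=n(\eta)$. The first theorem identifies
the threshold. Proofs are given in Appendix~\ref{app:proofs}.

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and define $n_*$ by Equation~\eqref{eq:nstar}.
\begin{itemize}
\item[(i)] If $n/n_*\to0$, then $\DP(n,\eta)\to0$.
\item[(ii)] If $n/n_*\to\infty$, then $\DG(n,\eta)\to1$.
\end{itemize}
\end{theorem}

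Informally, there are three mechanisms. For $\tau<1$ the sample resembles one from a
$\tau$-stable process, and the second regime shows only through a small shift in the
number of singletons. For $\tau>1$ the PY family fails when values begin to be seen
four times. For $\tau=1$ the proportion of singletons forces the discount
$\alpha\approx1-1/\log\eta$, whereas the other blocks, of which there are about
$n/\log\eta$, behave as if $\alpha=1$. Detecting this discrepancy takes of order
$(\log\eta)^2$ such blocks.

The next theorem gives the exact limit in a window around Zipf's exponent.

\begin{theorem}\label{th:zipf}
Let $\rho$ and $\tau$ depend on $\eta$, and assume (A1) with a fixed $C_0$. Suppose that
$(\tau-1)\log\eta\to\xi\in\mathbb R$ and $n/(\log\eta)^3\to c\in(0,\infty)$. Then
$\DP(n,\eta)$ and $\DG(n,\eta)$ both converge to $2\Phi(s/2)-1$, where
\[
s^2=\frac{\pi^2}{6}\,\frac{c\,e^{2\xi}}{\kappa^3},\qquad \kappa=\int_0^1e^{\xi v}dv.
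\]
\end{theorem}

The factor $e^{2\xi}/\kappa^3$ behaves like $\xi^3e^{-\xi}$ as $\xi\to+\infty$ and like
$|\xi|^3e^{-2|\xi|}$ as $\xi\to-\infty$, in agreement with the two polynomial branches of
\eqref{eq:nstar}. For $\tau\geq2$ the limit is of Poisson type.

\begin{theorem}\label{th:poisson}
Assume (A1) and (A2) with $\tau\geq2$, and let $n/(\mu_1n_*)\to c\in(0,\infty)$. Then
$\DP(n,\eta)$ and $\DG(n,\eta)$ both converge to $\tv(\Poi(\Lambda),\Poi(\Lambda'))$, where
\[
(\Lambda,\Lambda')=
\begin{cases}
\big(c^\tau\Gamma(4-\tau)/(6\tau),\ 0\big) & 2\leq\tau<4,\\
\big(c^4/96,\ 0\big) & \tau=4,\\
\big(c^4\mu_3\nu_3/24,\ c^4\mu_3(2\nu_2-\nu_1)/24\big) & \tau>4.
\end{cases}
\]
\end{theorem}

In both windows, passing from the two PY parameters to the whole class $\mathcal G_n$
does not even change the limiting distance.

The threshold $n_*$ is smaller than $\omega_\eta$ by a power of $\eta$. In between, all
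Gibbs-type models can be rejected although the exponent of the second regime cannot be
learned without parametric assumptions.

\begin{proposition}\label{prop:blind}
Assume (A1), and fix $\sigma'\in(0,1)$ and $\varepsilon>0$. There is a L\'evy density
$\rho'$, equal to $\rho$ for large $w$ and to $w^{-1-\sigma'}$ for small $w$, whose
partition law satisfies $\tv(P_{n,\eta},P'_{n,\eta})\to0$ whenever
$n\leq\eta^{-\varepsilon}\omega_\eta$.
\end{proposition}

For $\tau<1$ one may even take $\sigma'=\tau$. Rejecting the PY process is therefore not
in itself evidence of two distinct exponents.

\section{A test for all Gibbs-type models}

\subsection{An exact identity}

Under \eqref{eq:gibbs}, enlarging a block of size $j$ multiplies its weight by
$j-\alpha$, which is affine in $j$. Call a nonzero vector $\lambda\in\mathbb R^J$ a
\emph{contrast} if $\sum_j\lambda_j=\sum_jj\lambda_j=0$. A contrast removes $\alpha$ and
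gives a linear constraint, which survives mixing. With $e_j$ the $j$th unit vector, write
\[
R_j=\frac{(j+1)K_{n,j+1}}{K_{n,j}+1},\qquad \K_n^{(j)}=\K_n+e_j-e_{j+1}.
\]

\begin{proposition}\label{prop:identity}
Let $\lambda$ be a contrast. Let $f$ be a function of spectra such that $f(k)=0$ whenever
$k_j=0$ for some $j$ with $\lambda_j\neq0$. For every $Q\in\mathcal G_n$,
\begin{equation}\label{eq:identity}
\sum_{j=1}^J\lambda_j\,\E_Q\big[R_jf(\K_n^{(j)})\big]=0,
\end{equation}
where the integrand is zero when $K_{n,j+1}=0$.
\end{proposition}

\subsection{Level and power}

For $k\in(0,\infty)^{J+1}$ let $r_j=(j+1)k_{j+1}/k_j$ be the Good-Turing ratios. Set
$x_j=\lambda_jr_j$ for $1\leq j\leq J$, $x_0=x_{J+1}=0$, $y_j=x_{j-1}-x_j$, and
\[
T=\sum_{j=1}^Jx_j,\qquad V=\sum_{j=1}^{J+1}\frac{y_j^2}{k_j},\qquad
\Vb=\sum_{j=1}^{J+1}\frac{(|x_{j-1}|+|x_j|)^2}{k_j},\qquad Z=\frac{T}{\sqrt V}.
\]
Note that $0<V\leq\Vb$. As statistics, these functions are evaluated at $k=\K_n$. Let
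$M=\min_{j\leq J+1}K_{n,j}$.

\begin{proposition}\label{prop:normal}
For every contrast $\lambda$, $B\geq1$ and $z\in\mathbb R$,
\[
\limsup_{m\to\infty}\ \sup_{n}\ \sup_{Q\in\mathcal G_n}
Q\big(M\geq m,\ \Vb\leq BV,\ Z\geq z\big)\leq1-\Phi(z).
\]
\end{proposition}

The simplest contrast is $(1,-2,1)$. Its signs alternate, so $V=\Vb$, and $Z$ becomes
\begin{equation}\label{eq:Z4}
Z_4=\frac{r_1-2r_2+r_3}{\sqrt{\dfrac{r_1^2}{K_{n,1}}+\dfrac{(r_1+2r_2)^2}{K_{n,2}}
+\dfrac{(2r_2+r_3)^2}{K_{n,3}}+\dfrac{r_3^2}{K_{n,4}}}}.
\end{equation}
Consider the test that rejects when $M\geq m$ and $|Z_4|\geq z$. By
Proposition~\ref{prop:normal}, applied to $\pm(1,-2,1)$, its level over $\mathcal G_n$ is at
most $2\Phi(-z)+o(1)$ as $m\to\infty$, uniformly in $n$. It uses no knowledge of $\eta$,
$\sigma$ or $\tau$, and it attains all five thresholds in \eqref{eq:nstar}.

\begin{proposition}\label{prop:power}
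Assume (A1) and (A2). If $n/n_*\to\infty$ and $n/\omega_\eta\to0$, then
$\min_{j\leq4}K_{n,j}\to\infty$ and $|Z_4|\to\infty$ in $P_{n,\eta}$-probability.
\end{proposition}

\section{Conclusion}

We found the sample size that separates the double power-law models from the PY process
and from all Gibbs-type priors. It is polynomial in $\eta$ for every fixed exponent
except Zipf's. The results are asymptotic, the expansions near $\tau=1$ are in
$1/\log\eta$, and we have not studied the test numerically. For fixed
$\tau\in(0,1)\cup(1,2)$ we determined the order of the threshold but not the limiting
distance at the threshold. It would also be interesting to know how much longer a
hierarchical PY process can imitate a double power-law.

\appendix

\section{Background on Poissonization}\label{app:poisson}

The following embedding is classical \citep{GHP07,JLP09}. Given $W$, let the observations
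arrive at the times $U_1<U_2<\cdots$ of a Poisson process of rate $W(\Theta)$. An atom of
weight $w$ is then drawn at rate $w$, independently of the other atoms. Let $K_j(t)$ be
the number of atoms drawn exactly $j$ times by time $t$, so that $\K_n=\K(U_n)$. A
subscript $\geq j$ denotes summation over indices at least $j$. By the marking theorem,
for fixed $t$ the $K_j(t)$ are independent Poisson variables with means
\[
a_j(t)=\eta\int_0^\infty e^{-tw}\frac{(tw)^j}{j!}\rho(w)dw .
\]
Marking each atom by the time of its $j$th draw shows that $K_{\geq j}(\cdot)$ is a Poisson
process with mean function $a_{\geq j}$. Put $Y_j=K_j-a_j$. Since
$K_j=K_{\geq j}-K_{\geq j+1}$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\sup_{t_0\leq t\leq t_1}|Y_j(t)-Y_j(t_0)|^2\leq
8\sum_{i=j}^{j+1}\big(a_{\geq i}(t_1)-a_{\geq i}(t_0)\big).
\end{equation}
We also recall that the total variation distance between two products of Poisson laws,
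with means $(a_j)$ and $(b_j)$, is at most $\sum_j|a_j-b_j|$. By the Hellinger bound it is
also at most $(\sum_j(a_j-b_j)^2/b_j)^{1/2}$.

\begin{lemma}\label{lem:compare}
Let $W'$ be any discrete random measure with finite positive mass, and define $\Pi_n'$ and
$\K'(t)$ from it in the same way. For all $t,t'>0$,
\[
\tv(\Pi_n,\Pi'_n)\leq\tv(\K(t),\K'(t'))+\Pb(U_n>t).
\]
\end{lemma}
\begin{proof}
The event $U_n\leq t$ is $\sum_jjK_j(t)\geq n$. Given $\K(t)=k$ with $\sum_j jk_j\geq n$,
exchangeability shows that $\Pi_n$ is the restriction to $[n]$ of a uniform partition with
spectrum $k$. The same holds for $W'$. For a set $S$ of partitions, let $g(k)$ be the
probability that this restriction lies in $S$, with $g(k)=0$ if $\sum_j jk_j<n$. Then
$\Pb(\Pi_n\in S)\leq\E g(\K(t))+\Pb(U_n>t)$ and $\Pb(\Pi_n'\in S)\geq\E g(\K'(t'))$.
\end{proof}

\begin{lemma}\label{lem:means}
Fix $\rho$ satisfying (A1). For each $j\geq1$, as $t\to0$,
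\begin{equation}\label{eq:means}
\frac{j!\,a_j(t)}{\eta}\sim
\begin{cases}\mu_jt^j&j<\tau,\\ t^\tau\log(1/t)&j=\tau,\\
\Gamma(j-\tau)t^\tau&j>\tau,\end{cases}
\qquad\qquad a_{\geq j}(t)\sim\frac{j}{\min(j,\tau)}\,a_j(t).
\end{equation}
Let $u=n/\omega_\eta$, with $n,\eta\to\infty$. Then $U_n/u$ converges in law to a variable
with values in $(0,\infty)$, which equals $1$ if $\tau\geq1$.
\end{lemma}
\begin{proof}
For $j<\tau$ use monotone convergence. For $j\geq\tau$ the integral
$\int w^je^{-tw}\rho(w)dw$ diverges as $t\to0$, so it is equivalent to
$\int_1^\infty w^{j-1-\tau}e^{-tw}dw$. This gives the first relation. The second follows by
integrating $a_{\geq j}'(t)=ja_j(t)/t$. Finally
$\E e^{-vW(\Theta)/\omega_\eta}=\exp(-a_{\geq1}(v/\omega_\eta))$, and the exponent
$a_{\geq1}(v/\omega_\eta)$ tends to $\Gamma(1-\tau)v^\tau/\tau$ if $\tau<1$ and to $v$ if
$\tau\geq1$. Since $U_nW(\Theta)$ is $\mathrm{Gamma}(n,1)$, the last claim follows.
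\end{proof}

Write $a=a(t)$ for the vector of means. By the Cauchy-Schwarz inequality,
$r_1(a)\leq r_2(a)\leq r_3(a)$. Equation~\eqref{eq:means} gives, as $t\to0$,
\begin{equation}\label{eq:ratios}
\begin{array}{ll}
(r_1,r_2,r_3)(a)\to(0,2-\tau,3-\tau)&\text{if }1<\tau<2,\\
r_2(a)\to0\text{ and }r_2(a)/r_3(a)\to0&\text{if }2\leq\tau\leq4,\\
r_1(a)/r_2(a)\to0&\text{if }2\leq\tau\leq3,\\
r_j(a)\sim\nu_jt&\text{if }\tau>j+1.
\end{array}
\end{equation}
For $\tau<1$ we need one more term. Let $b_j=\eta t^\tau\Gamma(j-\tau)/j!$ be the means for
the stable density $w^{-1-\tau}$. Then
\begin{equation}\label{eq:second}
b_1-a_1\sim\beta\eta t\quad(t\to0),\qquad |a_j-b_j|\leq Ctb_j\quad(j\geq2,\ t\leq1).
\end{equation}
The first relation follows from dominated convergence and (A2). For the second, split the
integral at $w=1$. By (A1), $j!\,|a_j-b_j|/\eta\leq Ct^j+C_0t^{1+\tau}\Gamma(j-1-\tau)$, which
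is at most a constant times $t^{1+\tau}\Gamma(j-\tau)$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:identity}}

The claim is linear and continuous in $Q$, so let $Q$ be the law \eqref{eq:gibbs}. A spectrum
$k$ with $\sum_i ik_i=n$ has probability
\[
w(k)=n!\,v_{k_1+k_2+\cdots}\prod_i\frac1{k_i!}\Big(\frac{(1-\alpha)_{i-1}}{i!}\Big)^{k_i}.
\]
Define $w(k)$ by the same formula, with the same $n!$ and $v$, when $\sum_i ik_i=n-1$. The map
$\K\mapsto k=\K+e_j-e_{j+1}$ is a bijection from the spectra of size $n$ with $K_{j+1}\geq1$ onto
those of size $n-1$ with $k_j\geq1$. It preserves the number of blocks, and
\[
\frac{w(\K)}{w(k)}=\frac{j-\alpha}{j+1}\,\frac{K_j+1}{K_{j+1}}=\frac{j-\alpha}{R_j}.
\]
If $\lambda_j\neq0$, the assumption on $f$ lets us drop the restriction $k_j\geq1$. Thus
$\E_Q[R_jf(\K_n^{(j)})]=(j-\alpha)\sum_kw(k)f(k)$, where the sum runs over all spectra of size
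$n-1$ and does not depend on $j$. Since $\sum_j\lambda_j(j-\alpha)=0$, the result follows. \qed

\subsection{Proof of Proposition \ref{prop:normal}}

Fix $\varepsilon>0$ and a smooth $g:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,z-\varepsilon]$
and to $1$ on $[z,\infty)$. Let $\bar g=\int g\,d\Phi$, and let $\varphi$ be the bounded solution
of Stein's equation
\[
\varphi'(x)-x\varphi(x)=g(x)-\bar g.
\]
It is smooth, and near each of $\pm\infty$ it is a constant multiple of the Mills ratio
$\Phi(-|x|)/\Phi'(x)$. Hence $(1+|x|)\varphi'(x)$ and $(1+x^2)\varphi''(x)$ are bounded. Let
$\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.
For $m\geq8$ put
\[
\chi=\chi_0(BV/\Vb)\prod_{i=1}^{J+1}\chi_0(k_i/m),\qquad F=\frac{\chi}{\sqrt V},\qquad
f=F\varphi(Z),
\]
all extended by zero when a coordinate vanishes. Implied constants below depend only on
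$\lambda$, $B$, $g$ and $\chi_0$.

\emph{Derivatives of $f$.} Both $V$ and $\Vb$ are fixed linear combinations of Laurent monomials
in $k$, and in both cases the absolute values of the terms add up to $\Vb$. Their derivatives
$\partial_i$ and $\partial_i\partial_l$ are therefore $O(\Vb/k_i)$ and $O(\Vb/(k_ik_l))$. On the
support of $\chi$ we have $V\leq\Vb\leq2BV$ and $k_i\geq1$. It follows that
\[
F=O(\Vb^{-1/2}),\qquad\partial_iF=O(\Vb^{-1/2}k_i^{-1}),\qquad
\partial_i\partial_lF=O(\Vb^{-1/2}(k_ik_l)^{-1}).
\]
The only terms of $T$ involving $k_i$ are $x_{i-1}$ and $x_i$, and
\begin{equation}\label{eq:xbound}
|x_{i-1}|+|x_i|\leq(k_i\Vb)^{1/2}.
\end{equation}
So $\partial_iT=y_i/k_i$ and $\partial_i\partial_lT=O(\Vb^{1/2}k_i^{-1/2}k_l^{-1})$. On the support of
$\chi$ this gives
\[
\partial_iZ=\frac{y_i}{k_i\sqrt V}+O\Big(\frac{|Z|}{k_i}\Big)=O\Big(\frac{1+|Z|}{\sqrt{k_i}}\Big),
\qquad\partial_i\partial_lZ=O\Big(\frac{1+|Z|}{\sqrt{k_ik_l}}\Big).
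\]
Using the decay of $\varphi'$ and $\varphi''$, we obtain on all of $(0,\infty)^{J+1}$
\begin{equation}\label{eq:derf}
f=O(\Vb^{-1/2}),\qquad
\partial_if=\chi\varphi'(Z)\frac{y_i}{k_iV}+O(\Vb^{-1/2}k_i^{-1}),\qquad
\partial_i\partial_lf=O\big((\Vb k_ik_l)^{-1/2}\big).
\end{equation}

\emph{Expansion of the identity.} If $M\leq m/2-1$, then $\chi(\K_n)$ and all the $f(\K_n^{(j)})$
vanish. Otherwise $M>3$, so the coordinates and $\Vb$ change by bounded factors along the segment
from $\K_n$ to $\K_n^{(j)}$. Also $\lambda_jR_j=x_j(1+O(1/K_{n,j}))$. By Taylor's formula and
\eqref{eq:derf},
\[
\lambda_jR_jf(\K_n^{(j)})=x_j\,(f+\partial_jf-\partial_{j+1}f)(\K_n)
+O\Big(\frac{|x_j|\,\Vb^{-1/2}}{\min(K_{n,j},K_{n,j+1})}\Big).
\]
The remainder is $O(m^{-1/2})$, by \eqref{eq:xbound} with $i=j$ and $i=j+1$. Summing over $j$, and
using \eqref{eq:xbound}, \eqref{eq:derf} and $\sum_iy_i^2/k_i=V$, we get
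\[
\sum_j\lambda_jR_jf(\K_n^{(j)})=Tf-\sum_iy_i\partial_if+O(m^{-1/2})
=\chi\,\big(Z\varphi(Z)-\varphi'(Z)\big)+O(m^{-1/2}).
\]
Proposition~\ref{prop:identity} now gives $\E_Q[\chi\,(g(Z)-\bar g)]=O(m^{-1/2})$, uniformly in $n$
and $Q$. On the event in the statement, $\chi g(Z)=1$. Its probability is therefore at most
$\bar g+O(m^{-1/2})$, and $\bar g\leq1-\Phi(z-\varepsilon)$. Let $m\to\infty$ and then
$\varepsilon\to0$. \qed

\subsection{Proof of Proposition \ref{prop:power}}

Take $\lambda=(1,-2,1)$ and set $\Delta(t)=a_4\,T(a)^2/r_3(a)^2$. We first find its order as $t\to0$.

If $\tau<1$, Equation~\eqref{eq:second} gives $r_j(a)=j-\tau+O(t)$ for $j=2,3$, and
$r_1(a)-(1-\tau)\sim(1-\tau)\beta t^{1-\tau}/\Gamma(1-\tau)$. So $|T(a)|\asymp t^{1-\tau}$. If
$\tau=1$, (A1) gives $a_j=\eta t/(j(j-1))+O(\eta t^2\log(1/t))$ for $j=2,3,4$. Together with
\eqref{eq:means} this yields $T(a)\sim r_1(a)\sim1/\log(1/t)$. If $\tau>1$, then $T(a)/r_3(a)$ has
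a nonzero limit by \eqref{eq:ratios} and (A2), so $\Delta\asymp a_4$. In the five cases of
\eqref{eq:nstar}, $\Delta(t)/\eta$ is thus of order
\[
t^{2-\tau},\qquad t/\log^2(1/t),\qquad t^\tau,\qquad t^4\log(1/t),\qquad t^4 .
\]
Each of these functions is regularly varying with positive index, and in each case
$\Delta(n_*/\omega_\eta)\asymp1$. Let $u=n/\omega_\eta$. The hypotheses give $u\to0$ and
$\Delta(u)\to\infty$. By Lemma~\ref{lem:means}, $\Delta(U_n)\to\infty$ in probability.

Now let $a=a(U_n)$. Since $|T(a)|\leq4r_3(a)$, we have $a_4\to\infty$ in probability. Moreover
$a_4\leq a_{\geq j}=O_P(a_j)$ for $j\leq4$. Apply \eqref{eq:doob} on $[0,Hu]$, where the constant
$H$ is so large that $U_n\in[u/H,Hu]$ with probability close to one. With \eqref{eq:means}, this gives
\[
K_{n,j}=a_j\big(1+O_P(a_4^{-1/2})\big),\qquad j\leq4.
\]
So the four counts tend to infinity, $T(\K_n)=T(a)+O_P(r_3(a)a_4^{-1/2})$, and
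$V(\K_n)=O_P(r_3(a)^2/a_4)$. Therefore $\sqrt{\Delta(U_n)}\leq O_P(1)(1+|Z_4|)$, which proves the
claim. \qed

\subsection{Proof of Theorem \ref{th:zipf}}

Write $L=\log\eta$ and $A(t)=\eta t^\tau\Gamma(2-\tau)/\tau$. For $0<\gamma<2$ and $j\geq2$ let
\[
p_j^{\gamma}=\frac{\gamma(2-\gamma)_{j-2}}{j!},\qquad p_j=p_j^1=\frac1{j(j-1)},\qquad
h_j=\sum_{i=1}^{j-2}\frac1i .
\]
Each $p^\gamma$ is a probability distribution, because
$\sum_{j\geq2}\Gamma(j-\gamma)/j!=\int_0^\infty(1-e^{-w}-we^{-w})w^{-1-\gamma}dw=\Gamma(2-\gamma)/\gamma$.
From $\sum_{j\geq i+2}p_j=1/(i+1)$ we obtain $\sum_jp_jh_j=1$ and
\[
\sum_jp_jh_j^2=\sum_{i\geq1}\frac1{i^2(i+1)}+2\sum_{i\geq1}\frac1i\sum_{l>i}\frac1{l(l+1)}
=\Big(\frac{\pi^2}6-1\Big)+2.
\]
Thus $h$ has mean $1$ and variance $\pi^2/6$ under $p$.

\paragraph{The means.} Along any sequence $t=t(\eta)$ with $\log(1/t)\sim L$,
\begin{equation}\label{eq:zipfmeans}
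a_1(t)\sim\kappa LA(t),\qquad\sum_{j\geq2}|a_j(t)-A(t)p_j^\tau|=O(A(t)t^{1/3}).
\end{equation}
Indeed $w^{1-\tau}$ is uniformly bounded on $[1,1/t]$, so (A1) gives
\[
a_1(t)=\eta t\Big(\int_1^{1/t}w^{-\tau}dw+O(1)\Big)
=\eta t^\tau\Big(\int_0^{\log(1/t)}e^{(\tau-1)v}dv+O(1)\Big).
\]
For the second estimate, use $\sum_{j\geq2}e^{-x}x^j/j!\leq x^{3/2}$. The sum is then at most
$\eta t^{3/2}\int w^{3/2}|\rho(w)-w^{-1-\tau}|dw$, and this integral is bounded for
$\tau\in[3/4,7/6]$.

Define $u$ by $\kappa LA(u)=n$, so that $A(u)\sim cL^2/\kappa$ and $\log(1/u)\sim L$. For fixed
$v>0$, \eqref{eq:zipfmeans} gives $a_{\geq1}(vu/n)\sim n^{1-\tau}v^\tau\to v$. As in
Lemma~\ref{lem:means}, it follows that $U_n/u\to1$ in probability. We will also use the identity
$\xi+1/\kappa=e^\xi/\kappa$.

\paragraph{Upper bound on $\DP$.} Fix $\varepsilon>0$, and let $t=(1+\varepsilon)u$ and $A=A(t)$.
Choose $\alpha\in(0,1)$ with $(1-\alpha)/\alpha=A/a_1(t)$. An $\alpha$-stable CRM with a suitable mass
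has, at time $t$, the means $b_j=a_1(t)(1-\alpha)_{j-1}/j!$. That is, $b_1=a_1(t)$ and
$b_j=Ap_j^\alpha$ for $j\geq2$. By \eqref{eq:zipfmeans}, replacing $a_j(t)$ by $Ap_j^\tau$ for
$j\geq2$ costs $o(1)$ in total variation. It remains to compare the Poisson products with means
$Ap^\tau$ and $Ap^\alpha$.

We have $\tau-\alpha\sim(\xi+1/\kappa)/L=e^\xi/(\kappa L)$ and
\[
\ell_j:=\log\frac{p_j^\alpha}{p_j^\tau}
=\log\frac\alpha\tau+\sum_{i=1}^{j-2}\log\Big(1+\frac{\tau-\alpha}{i+1-\tau}\Big)
=(\tau-\alpha)\big(h_j-1+O(1/L)\big),
\]
uniformly in $j$, because the error in the $i$th summand is $O(L^{-2}i^{-2})$. The two products
have the same total mean, so their log-likelihood ratio is $S=\sum_j\ell_jK_j$. Under the means
$Ap^\tau$, using $\sum_jp_j^\tau(e^{\ell_j}-1)=0$, we find for real $v$
\[
\log\E e^{\mathrm ivS}=A\sum_{j\geq2}p_j^\tau\big(e^{\mathrm iv\ell_j}-1-\mathrm iv(e^{\ell_j}-1)\big)
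\longrightarrow-\tfrac12(v^2+\mathrm iv)(1+\varepsilon)s^2 .
\]
Here dominated convergence applies, since $p_j^\tau e^{|\ell_j|}=O(j^{-3/2})$ and
$A\ell_j^2=O(\log^2j)$, and the limit uses $\sum_jp_j(h_j-1)^2=\pi^2/6$. So $S$ converges to a normal
law with variance $(1+\varepsilon)s^2$ and mean $-(1+\varepsilon)s^2/2$. The total variation
distance $\E(1-e^S)_+$ therefore tends to $2\Phi(s\sqrt{1+\varepsilon}/2)-1$. Apply
Lemma~\ref{lem:compare} and let $\varepsilon\to0$ to get $\limsup\DP\leq2\Phi(s/2)-1$.

\paragraph{Lower bound on $\DG$.} Fix $J\geq3$, and work in the space $\ell^2(\{2,\ldots,J+1\})$ with
weights $p_j$. Let $g$ be the component of $h$ orthogonal to the functions $1$ and $j$. It is nonzero
because $h$ is strictly concave. Put
\[
\lambda_j=-\frac1{j-1}\sum_{i=j+1}^{J+1}p_ig_i\quad(2\leq j\leq J),\qquad
\lambda_1=-\sum_{j=2}^J\lambda_j=\sum_ip_ig_ih_i=\|g\|^2.
\]
Since $\sum_j(j-1)\lambda_j=-\sum_i(i-2)p_ig_i=0$, this is a contrast.

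Let $A=A(u)$ and $a=a(U_n)$. By \eqref{eq:zipfmeans}, $\kappa Lr_1(a)\to1$ in probability and
$r_j(a)=j-\tau+o_P(1/L)$ for $2\leq j\leq J$. Hence
\[
T(a)=\sum_j\lambda_j\big(r_j(a)-(j-\tau)\big)=\|g\|^2\frac{e^\xi}{\kappa L}(1+o_P(1)).
\]
Also $x_j(a)\to(j-1)\lambda_j$. So $y_1(a)\to0$ and $y_j(a)\to-p_jg_j$ for $2\leq j\leq J+1$, where
the case $j=2$ uses $\sum_ip_ig_i=0$.

Apply \eqref{eq:doob} on $[(1-\delta)u,(1+\delta)u]$ and let $\delta\to0$. This gives
$Y_j(U_n)-Y_j(u)=o_P(\sqrt A)$ for $j\geq2$. The variables $Y_j(U_n)/\sqrt A$, $2\leq j\leq J+1$,
thus converge to independent $N(0,p_j)$ variables. Equation~\eqref{eq:doob} also gives
$Y_1(U_n)/a_1=O_P((AL)^{-1/2})$. Since $\partial_jT=y_j/k_j$, a first-order expansion yields
\[
\sqrt A\,\big(T(\K_n)-T(a)\big)\overset d\to N(0,\|g\|^2).
\]
Moreover $AV(\K_n)\to\|g\|^2$, and $A\Vb(\K_n)$ tends to a finite constant, both in probability. So,
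under $P_{n,\eta}$,
\[
Z\overset d\to N(s_J,1),\qquad s_J^2=\|g\|^2\,c\,e^{2\xi}/\kappa^3,
\]
and for a suitable $B$ and every $m$, the event $\{M\geq m,\Vb\leq BV\}$ has probability tending to
one. Proposition~\ref{prop:normal} with $z=s_J/2$ gives $\liminf\DG\geq2\Phi(s_J/2)-1$.

Finally let $J\to\infty$. After projecting out the constants, $h$ has squared norm tending to
$\pi^2/6$, the function $j$ has squared norm equivalent to $J$, and their inner product is
$O(\log^2J)$. Therefore $\|g\|^2\to\pi^2/6$ and $s_J\to s$. As $\DG\leq\DP$, the proof is
complete. \qed

\subsection{Proof of Theorem \ref{th:poisson}}

Let $u=n/\omega_\eta$. By Lemma~\ref{lem:means}, $U_n/u\to1$ in probability and
$a_{\geq4}(vu)\to v^{\min(\tau,4)}\Lambda$ for each $v>0$. Since $K_{\geq4}(\cdot)$ is nondecreasing,
$K_{\geq4}(U_n)$ converges in law to $\Poi(\Lambda)$. If $\tau>4$, then $a_{\geq5}(2u)\to0$, so
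$K_{n,4}$ has the same limit.

\paragraph{Upper bound on $\DP$.} Let $t=(1+\varepsilon)u$, $a=a(t)$ and $r_j=r_j(a)$. By
\eqref{eq:ratios} and (A2), $r_2\to0$, and $r_2>2r_1$ for large $\eta$. We can then define
\[
q=r_2-r_1,\qquad\alpha=1-\frac{r_1}q\in(0,1),\qquad\theta=\frac{a_1(1-q)^\alpha}q,\qquad
t'=\frac q{1-q}.
\]
Observe the random measure \eqref{eq:PY} at time $t'$. Given $G$, its counts are independent Poisson
variables with means $(G/\E G)\,b_j$, where
\[
b_j=a_1q^{j-1}(1-\alpha)_{j-1}/j!.
\]
Their total is mixed Poisson with intensity $I=G((1+t')^\alpha-1)$. Given the total, the block sizes
are independent with law proportional to $(b_j)$, whatever $G$ is. A mixed Poisson law with intensity
$I$ is within $\operatorname{Var}(I)/\E I$ of $\Poi(\E I)$ in total variation
\citep[Theorem 1.C]{BHJ92}. Here this ratio is $(1+t')^\alpha-1\leq t'\to0$. We may thus replace
$\K'(t')$ by independent Poisson variables with means $b_j$.

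Since $r_j(b)=q(j-\alpha)$, we have $b_j=a_j$ for $j\leq3$, $b_4=a_3(2r_2-r_1)/4$ and
$b_{j+1}\leq qb_j$. If $\tau\leq4$, then $b_{\geq4}=O(a_3r_2)=o(a_3r_3)=o(a_4)$, which tends to zero.
If $\tau>4$, then $b_4\to(1+\varepsilon)^4\Lambda'$ and $a_{\geq5}+b_{\geq5}\to0$. In both cases
Lemma~\ref{lem:compare}, followed by $\varepsilon\to0$, gives
$\limsup\DP\leq\tv(\Poi(\Lambda),\Poi(\Lambda'))$.

\paragraph{Lower bound on $\DG$ for $2\leq\tau\leq4$.} Fix $j\geq3$ and $\delta>0$. Use
\eqref{eq:identity} with the contrast whose nonzero entries are $\lambda_1=j-2$, $\lambda_2=-(j-1)$,
$\lambda_j=1$, and with
\[
f(k)=k_j\,\mathbf 1\{k_1\geq1,\ k_j(k_3+1)\leq\delta k_2\}.
\]
The term of index $1$ is nonnegative. For $k=\K_n^{(2)}$ we have $R_2=3(k_3+1)/k_2$, so
$R_2f(k)\leq3\delta$. On the event
\[
E_j=\{K_{n,1}\geq1,\ (K_{n,j}+1)(K_{n,3}+2)\leq\delta K_{n,2}\}
\]
we have $R_jf(\K_n^{(j)})=(j+1)K_{n,j+1}$. Hence $Q(E_j,\,K_{n,j+1}\geq1)\leq3\delta$ for all
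$Q\in\mathcal G_n$.

At time $u$ we have $a_2\to\infty$ and $a_3^2/a_2=a_3r_2(a)/3\to0$. Under $P_{n,\eta}$, therefore,
$K_{n,2}/a_2\to1$ by \eqref{eq:doob}, and $(K_{n,j}+1)(K_{n,3}+2)=O_P(1+a_3^2)=o_P(a_2)$. So
$P_{n,\eta}(E_j)\to1$. The union of the events $E_j\cap\{K_{n,j+1}\geq1\}$ over $3\leq j\leq J$ then
shows that
\[
\liminf\DG\geq1-e^{-\Lambda}-\lim_{\eta\to\infty}a_{\geq J+2}(2u)-3J\delta .
\]
Let $\delta\to0$ and then $J\to\infty$. The term involving $a_{\geq J+2}$ vanishes by
\eqref{eq:means}, which leaves $1-e^{-\Lambda}$, as required.

\paragraph{Lower bound on $\DG$ for $\tau>4$.} Fix a set $S$ of nonnegative integers, and let
$\pi_S=\Pb(\Poi(\Lambda')\in S)$. The Chen-Stein equation
\[
\Lambda'\varphi(i+1)-i\varphi(i)=\mathbf 1_S(i)-\pi_S,\qquad i\geq0,
\]
has a bounded solution \citep[Chapter 1]{BHJ92}, and the equation shows that $i\varphi(i)$ is bounded
too. Let $a=a(u)$, so that $a_1,a_2,a_3\to\infty$. For $0<\varepsilon<1/4$, let $\chi(k)\in[0,1]$ be a
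fixed Lipschitz function of $\max_{i\leq3}|k_i/a_i-1|$, equal to $1$ when this maximum is at most
$\varepsilon$ and to $0$ when it is at least $2\varepsilon$. Then $\chi(\K_n^{(j)})=\chi(\K_n)+o(1)$
uniformly. For $f(k)=\chi(k)k_3\varphi(k_4+1)/4$ we get, uniformly in $\K_n$,
\begin{align*}
R_3f(\K_n^{(3)})&=\chi(\K_n)K_{n,4}\varphi(K_{n,4})+o(1),\\
R_jf(\K_n^{(j)})&=\chi(\K_n)\tfrac14a_3r_j(a)\varphi(K_{n,4}+1)+O(\varepsilon)+o(1),\qquad j=1,2.
\end{align*}
Here $a_3r_j(a)$ is bounded and $a_3(2r_2(a)-r_1(a))/4\to\Lambda'$. Equation~\eqref{eq:identity} with
$\lambda=(1,-2,1)$ thus gives
\[
\sup_{Q\in\mathcal G_n}\E_Q[\chi(\K_n)\mathbf 1_S(K_{n,4})]\leq\pi_S+O(\varepsilon)+o(1).
\]
Under $P_{n,\eta}$ we have $\chi(\K_n)\to1$ in probability, so the same expectation tends to
$\Pb(\Poi(\Lambda)\in S)$. Let $\varepsilon\to0$ and optimize over $S$. \qed

\subsection{Proof of Theorem \ref{th:main}}

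(ii) By monotonicity of $\DG$ we may replace $n$ by $\min(n,\lceil\sqrt{n_*\omega_\eta}\rceil)$.
Proposition~\ref{prop:power} then applies, so for fixed $m$ and $z$ the event
$\{M\geq m,|Z_4|\geq z\}$ has $P_{n,\eta}$-probability tending to one. By
Proposition~\ref{prop:normal}, its probability is arbitrarily small, uniformly over $\mathcal G_n$,
when $m$ and $z$ are large.

(i) For $\tau=1$ and for $\tau\geq2$, use the monotonicity of $\DP$ and let $c\to0$ in
Theorems~\ref{th:zipf} and~\ref{th:poisson}. In the remaining cases we may assume $n\to\infty$, again
by monotonicity. Let $t=\sqrt{nn_*}/\omega_\eta$. Then $t=o(n_*/\omega_\eta)$, and $\Pb(U_n>t)\to0$ by
Lemma~\ref{lem:means}.

If $1<\tau<2$, then $a_{\geq2}(t)=O(\eta t^\tau)\to0$. So $\Pi_n$ consists of singletons with
probability tending to one. The same is true under $Q_n^{\alpha,\theta}$ when $\theta\to\infty$ fast
enough.

If $\tau<1$, compare with the $\tau$-stable CRM. By \eqref{eq:second},
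\[
\sum_{j\geq1}\frac{(a_j-b_j)^2}{b_j}=O(\eta t^{2-\tau})+O(\eta t^{2+\tau})\to0,
\]
because $n_*/\omega_\eta=\eta^{-1/(2-\tau)}$. Lemma~\ref{lem:compare} gives
$\tv(P_{n,\eta},Q_n^{\tau,0})\to0$. \qed

\subsection{Proof of Proposition \ref{prop:blind}}

Choose an integer $m>2/\varepsilon$ and a compact interval $I\subset(1,\infty)$, of positive length, on
which $\rho$ is bounded away from zero. For $\delta\in(0,1)$, let $\rho'(w)=w^{-1-\sigma'}$ on
$(0,\delta)$, $\rho'=\rho+p$ on $I$, and $\rho'=\rho$ elsewhere. Here $p$ is the linear combination of
$w,\ldots,w^m$ for which
\[
\int_0^\infty w^l(\rho'(w)-\rho(w))dw=0,\qquad l=1,\ldots,m.
\]
It exists because the Gram matrix of these monomials on $I$ is invertible, and its coefficients tend to
zero with $\delta$. Fix $\delta$ so small that $\rho'\geq0$.

Expand $e^{-tw}(tw)^j/j!$ in powers of $tw$. The terms of degree at most $m$ do not contribute to
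$a_j(t)-a_j'(t)$. Since $\rho'-\rho$ has bounded support,
\[
\sum_{j\geq1}|a_j(t)-a'_j(t)|\leq\eta\sum_{l>m}\frac{(2t)^l}{l!}\int_0^\infty w^l|\rho'(w)-\rho(w)|dw
=O(\eta t^{m+1}).
\]
For $t=\eta^{-\varepsilon/2}$ this tends to zero. Moreover
$U_n=O_P(n/\omega_\eta)=O_P(\eta^{-\varepsilon})$, so $\Pb(U_n>t)\to0$. Lemma~\ref{lem:compare}
concludes the proof. \qed

\end{document}
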